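\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TP}{\mathrm{TP}_3}

\title{\Large Threshold diffusions, total positivity and sharp constants\\ in inverse optimal stopping problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
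Suppose that the values of a one-parameter family of perpetual stopping problems come from a process which may jump and need not be Markov, and that we try to explain them by a one-dimensional diffusion stopped at thresholds. We determine how well this can be done for positive, continuous, increasing and strictly $\log$-supermodular terminal rewards on a compact parameter set, under standard integrability conditions. If there is no running reward and the family begins with the constant reward $1$, the worst-case multiplicative error is given exactly by a formula in $3\times3$ minors. It is at most $2$, and an exact fit is always possible if and only if the reward is totally positive of order three. The bound $2$ is approached by geometric Brownian motions sold under a capital gains tax. For non-negative continuous running rewards on $(0,\infty)$ which vanish at the origin and outgrow the terminal reward, the best universal constant is $3$. Neither $2$ nor $3$ can be lowered by admitting diffusions with two-sided stopping rules.

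\smallskip
\noindent{\small{\bf AMS MSC 2020}: 60G40; 60J60; 15B48}
\end{abstract}

\section{Introduction}

An investor holds an asset which she may sell at any time, and she quotes its value for each level of a parameter such as a tax rate. An observer, who knows her rewards but not her model, looks for a time-homogeneous diffusion which produces the same quotes and under which it is best to sell when the price first reaches a threshold. This is the inverse optimal stopping problem of Klimmek \cite{K}. The investor herself may believe in jumps or stochastic volatility, or she may use a diffusion but sell on leaving an interval. In this article we ask whether the observer can succeed all the same, and how far off he must be if he cannot.

The inverse problem originates in the calibration of perpetual American options, see Alfonsi and Jourdain \cite{AJ}. Ekstr\"om and Hobson \cite{EH} use convex duality to construct a time-homogeneous model from put prices. Hobson and Klimmek \cite{HK} treat $\log$-supermodular rewards by generalised convexity, working with diffusions reflected at their starting point so that stopping is one-sided. Klimmek \cite{K} admits a general scale function and a running reward. He restricts attention to problems solved by thresholds, shows that $\log$-supermodularity makes them indexable, and parametrises the solutions of the inverse problem by an indifference index. Two-sided forward problems are treated by Bank and Baumgarten \cite{BB} when the dependence on the parameter is linear. A different inverse problem, in which the process is known and a transfer is sought, is studied by Kruse and Strack \cite{KS}.

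The criteria in \cite{HK} and \cite{K} decide whether a given value function comes from a diffusion stopped at thresholds. They leave open whether the value functions of other models meet these criteria. We show that they need not, and we find the size of the discrepancy for positive, increasing, strictly $\log$-supermodular rewards. In the absence of a running reward, and after a constant reward has been included in the family, the worst-case error is an explicit number $\Gamma\in[1,2]$. Now $\log$-supermodularity is total positivity of order two, and it turns out that $\Gamma=1$ exactly when the reward is totally positive of order three. The same condition keeps the indifference sets connected in two-sided forward problems. Under $\log$-supermodularity alone an indifference set can be any closed set.

The extremal examples arise in an application which motivates \cite{K}, the sale of a stock for taxed capital gains. If the investor has constant relative risk aversion $\eta\in(0,1)$ then $\Gamma=2^{\eta}$, and this error is approached when her model is a geometric Brownian motion. No choice of indifference index reduces it. Dividends make matters worse. For non-negative running rewards which vanish at zero and outgrow the terminal reward the best universal constant is $3$, and for totally positive rewards it is still $2$.

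Some of the ideas are borrowed. The case $\Gamma=1$ of Lemma \ref{l:onepoint}, in which a mixture is replaced by one atom, is the simplest instance of the principal representations of Chebyshev systems, see Karlin and Studden \cite{KSt}. Conditions under which generalised convex functions form a convex set are due to Figalli, Kim and McCann \cite{FKM} and McCann and Zhang \cite{MZ} in the theory of screening. The factor $2$ is related to Jensen's inequality for medians, see Merkle \cite{M}. To our knowledge the exact constant, the construction of one diffusion which achieves it for all parameters at once, and the matching lower bounds are new.

\section{Models, diffusions and the inverse problem}

Let $I$ be an interval with end-points $a<b$, let $\rho>0$, and let $\Theta\subset\R$ be a compact set with extreme elements $\theta_-<\theta_+$. We are given a continuous running reward $c:I\to\R$ and a terminal reward $G$.

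\begin{assumption}\label{a:G}
$G:I\times\Theta\to(0,\infty)$ is continuous and strictly $\log$-supermodular. That is, $G(x,\theta')/G(x,\theta)$ is strictly increasing in $x$ whenever $\theta<\theta'$.
\end{assumption}

Put $G^*(x)=\max_\theta G(x,\theta)$. A {\it model} is an adapted c\`adl\`ag process $Y$ with values in $I$, on any filtered probability space, started at a fixed point $x_0<b$ and such that
\begin{equation}\label{eq:model}
\E\Big[\sup_{t\geq0}e^{-\rho t}G^*(Y_t)\Big]<\infty,\qquad
\lim_{t\to\infty}e^{-\rho t}G^*(Y_t)=0\ \text{ a.s.},\qquad
\E\int_0^\infty e^{-\rho t}|c(Y_t)|\,dt<\infty .
\end{equation}
The payoff of a stopping time $\tau\le\infty$ and the value function are
\[
J_Y(\tau,\theta)=\E\left[\int_0^\tau e^{-\rho t}c(Y_t)\,dt+e^{-\rho\tau}G(Y_\tau,\theta)\right],
\qquad V_Y(\theta)=\sup_\tau J_Y(\tau,\theta),
\]
with no terminal reward on $\{\tau=\infty\}$.

By a {\it diffusion} we mean, as in \cite[Section 2]{K}, a regular one-dimensional diffusion $X$ on a subinterval of $I$, specified by a speed measure $m$ and a continuous scale function $s$, with generator $\frac12\frac{d}{dm}\frac{d}{ds}$ and with integrable discounted running reward. It may be reflected at its starting point $x_0$, and it may be absorbed or killed at an end-point. (Statements in \cite{K} are numbered as in the arXiv version.)

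We recall some standard facts, see \cite{BS}. Let $H_x$ be the hitting time of $x$ and let $\varphi$ be the increasing $\rho$-eigenfunction with $\varphi(x_0)=1$. Then $\E_y[e^{-\rho H_x}]=\varphi(y)/\varphi(x)$ for $y\le x$, and $e^{-\rho t}\varphi(X_t)$ is a non-negative supermartingale. With $R(x)=\E_x\int_0^\infty e^{-\rho t}c(X_t)\,dt$ and $U=G-R$, the strong Markov property gives
\begin{equation}\label{eq:markov}
J_X(\tau,\theta)=R(x_0)+\E[e^{-\rho\tau}U(X_\tau,\theta)].
\end{equation}
The payoff of a threshold is
\begin{equation}\label{eq:threshold}
J_X(H_x,\theta)=w(x)+q(x)G(x,\theta),\qquad q(x)=\E[e^{-\rho H_x}],\quad w(x)=\E\int_0^{H_x}e^{-\rho t}c(X_t)\,dt,
\end{equation}
and $q=1/\varphi$ above $x_0$.

\begin{definition}
$X$ is a {\it threshold diffusion} if $V_X(\theta)=\sup_{x\geq x_0}J_X(H_x,\theta)$ for all $\theta\in\Theta$.
\end{definition}

The inverse problem of \cite{K} asks for a threshold diffusion with a given starting point and value function. As in \cite[Proposition 4.10]{K}, the supremum is not required to be attained; see Remark \ref{r:attained} on this point. We measure the error of a fit by
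\[
d(V_X,V_Y)=\max\Big\{1,\sup_\Theta\frac{V_X}{V_Y}\Big\}\cdot\max\Big\{1,\sup_\Theta\frac{V_Y}{V_X}\Big\},
\]
which equals $1$ if and only if $V_X=V_Y$.

Given $x_1<x_2<x_3$ in $I$ and $\theta_1<\theta_2<\theta_3$ in $\Theta$, let $M_{ij}=G(x_i,\theta_j)$ and define
\begin{equation}\label{eq:Gamma}
\gamma=1-\frac{\det M}{M_{22}(M_{11}M_{33}-M_{13}M_{31})},\qquad \Gamma(G)=\max\{1,\ \sup\gamma\},
\end{equation}
the supremum being over all such triples. The denominator is positive by Assumption \ref{a:G}. Following Karlin \cite{Ka}, a kernel is {\it totally positive of order three} ($\TP$) if its minors of order at most three are non-negative. Examples are $e^{\theta x}$, $x^\theta$ and $1-\theta+\theta x$ for $x>0$ and $\theta\in[0,1]$.

For the inverse problem the rewards should favour upper thresholds. We call $G$ {\it normalised} if $G(\cdot,\theta_-)\equiv1$, and {\it increasing} if $G(\cdot,\theta_-)$ is strictly increasing. In both cases $G(\cdot,\theta)$ is strictly increasing for $\theta>\theta_-$. An increasing family extends to a normalised family $\bar G$, which again satisfies Assumption \ref{a:G}, if we add the parameter $\theta_--1$ with reward $1$.

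\subsection{Summary of the main results}

\noindent{\bf The forward problem:} {\it Let $\Theta$ be an interval and let $U=G-R$ satisfy Assumption \ref{a:G}. If $U$ is $\TP$ then the parameters for which immediate stopping is optimal form an interval, whether or not threshold strategies are optimal. Without $\TP$ they can form any closed set.}

\medskip
\noindent{\bf The inverse problem without a running reward:} {\it If $c\equiv0$ and $G$ is normalised then
\[
\sup_Y\ \inf_X\ d(V_X,V_Y)=\Gamma(G),
\]
where $Y$ ranges over all models, with any starting point, and $X$ over threshold diffusions with $X_0=Y_0$. We have $\Gamma(G)\le2$, and $\Gamma(G)\le2^{1-1/p}$ if $G^p$ is $\TP$ for some $p\geq1$. These bounds are sharp.}

\medskip
\noindent{\bf The inverse problem with a running reward:} {\it Let $I=(0,\infty)$, let $G$ be increasing, and let $c\geq0$ satisfy $c(0+)=0$ and $c/G^*\to\infty$ at infinity. Then $\sup_Y\inf_X d(V_X,V_Y)\le1+\Gamma(\bar G)$. The resulting bounds, $3$ in general and $1+2^{1-1/p}$ when $\bar G^p$ is $\TP$, are sharp over these classes of rewards, even if $X$ ranges over all diffusions with $X_0=Y_0$.}

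\section{The forward problem: beyond threshold strategies}

For a measure $\mu$ on $I$ write $\mu(f)=\int f\,d\mu$ and $W_\mu(\theta)=\mu(G(\cdot,\theta))$. The terminal reward of a stopping time is $W_{\mu_\tau}$, where $\mu_\tau(dy)=\E[e^{-\rho\tau};Y_\tau\in dy]$. For a threshold of a diffusion $\mu_\tau$ is a single atom. We therefore begin by comparing mixtures with atoms.

\subsection{Mixtures and single atoms}

Fix triples as in (\ref{eq:Gamma}) and set
\begin{equation}\label{eq:ab}
\alpha(y)=\frac{G(y,\theta_1)G(x_2,\theta_2)}{G(y,\theta_2)G(x_2,\theta_1)},\qquad
\beta(y)=\frac{G(y,\theta_3)G(x_2,\theta_2)}{G(y,\theta_2)G(x_2,\theta_3)}.
\end{equation}
Then $\alpha$ is strictly decreasing, $\beta$ is strictly increasing and $\alpha(x_2)=\beta(x_2)=1$. In particular $\max\{\alpha,\beta\}\geq1$ on $I$. Write $\alpha_i=\alpha(x_i)$ and $\beta_i=\beta(x_i)$. The number $\gamma$ does not change when a row or column of $M$ is multiplied by a positive constant, so we may replace $M$ by the matrix with rows $(\alpha_i,1,\beta_i)$. This gives
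\begin{equation}\label{eq:gamma2}
\gamma=\frac{\Sigma}{\alpha_1\beta_3-\alpha_3\beta_1},\qquad \Sigma=(\alpha_1-\beta_1)+(\beta_3-\alpha_3).
\end{equation}
Let $\nu_0$ be the probability measure with mass $(\beta_3-\alpha_3)/\Sigma$ at $x_1$ and $(\alpha_1-\beta_1)/\Sigma$ at $x_3$. By (\ref{eq:gamma2}),
\begin{equation}\label{eq:nu0}
\nu_0(\alpha)=\nu_0(\beta)=1/\gamma .
\end{equation}

\begin{lemma}\label{l:twopoint}
There is a probability measure $\mu$ with support $\{x_1,x_3\}$ such that the functions $h_j=G(\cdot,\theta_j)/W_\mu(\theta_j)$ satisfy $\gamma h_2\le\max\{h_1,h_3\}$ on $I$.
\end{lemma}

\begin{proof}
Take $\mu(dy)$ proportional to $\nu_0(dy)/G(y,\theta_2)$. Then $h_1/h_2=\alpha/\nu_0(\alpha)=\gamma\alpha$ and similarly $h_3/h_2=\gamma\beta$. Now use $\max\{\alpha,\beta\}\geq1$.
\end{proof}

\begin{lemma}\label{l:bounds}
We have $\Gamma(G)\le2$, and $\Gamma(G)=1$ if and only if $G$ is $\TP$. If $G^p$ is $\TP$ for some $p\geq1$ then $\Gamma(G)\le2^{1-1/p}$.
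\end{lemma}

\begin{proof}
By (\ref{eq:nu0}), $2/\gamma=\nu_0(\alpha+\beta)>1$. The second statement is immediate from (\ref{eq:Gamma}).

For the third, let $\gamma_p\le1$ be the number (\ref{eq:gamma2}) computed for $G^p$, and put
\[
t=\frac{\beta_3^p-\beta_1^p}{(\beta_3^p-\beta_1^p)+(\alpha_1^p-\alpha_3^p)}\in(0,1).
\]
Then $t\alpha_i^p+(1-t)\beta_i^p=1/\gamma_p\geq1$ for $i=1,3$. Since $z\mapsto z^{1/p}$ is subadditive, $t^{1/p}\alpha_i+(1-t)^{1/p}\beta_i\geq1$. Integrating against $\nu_0$ gives $\gamma\le t^{1/p}+(1-t)^{1/p}\le2^{1-1/p}$.
\end{proof}

The next lemma shows that no mixture is worse than the two-point mixtures of Lemma \ref{l:twopoint}.

\begin{lemma}\label{l:onepoint}
Let $\mu$ be a non-zero finite measure on a compact interval $[l,L]\subseteq I$ and let $\theta_2\in\Theta$. There exist $x\in[l,L]$ and $\lambda>0$ such that
\[
\lambda G(x,\cdot)\le W_\mu\ \text{ on }\Theta,\qquad W_\mu(\theta_2)\le\Gamma(G)\,\lambda G(x,\theta_2).
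\]
\end{lemma}

\begin{proof}
Let $\nu(dy)=G(y,\theta_2)\mu(dy)/W_\mu(\theta_2)$ and $f_\theta=G(\cdot,\theta)/G(\cdot,\theta_2)$. Define
\[
v_-(x)=\min_{\theta\le\theta_2}\frac{\nu(f_\theta)}{f_\theta(x)},\qquad
v_+(x)=\min_{\theta\geq\theta_2}\frac{\nu(f_\theta)}{f_\theta(x)}.
\]
These functions are continuous and at most $1$. As $f_\theta$ decreases for $\theta<\theta_2$ and increases for $\theta>\theta_2$, we have $v_-(L)=v_+(l)=1$. Hence $v_-$ and $v_+$ take a common value $v$ at some $x\in[l,L]$. With $\lambda=vW_\mu(\theta_2)/G(x,\theta_2)$ the first inequality holds, and it remains to show that $\Gamma(G)v\geq1$.

We may suppose that $v<1$. The minima are then attained at some $\theta_1<\theta_2<\theta_3$. Define $\alpha,\beta$ by (\ref{eq:ab}) with $x_2=x$, so that $\nu(\alpha)=\nu(\beta)=v$. The function $\Delta=\beta-\alpha$ is strictly increasing, with $\Delta(x)=0$ and $\nu(\Delta)=0$. Therefore
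\[
\int_{z>x}\Delta(z)\,\nu(dz)=-\int_{y<x}\Delta(y)\,\nu(dy),
\]
and this number is positive because $v<1$ excludes $\nu=\delta_x$. For $y<x<z$, formula (\ref{eq:gamma2}) gives
\[
\Delta(z)-\Delta(y)\le\Gamma(G)\,\big[\alpha(y)\Delta(z)-\alpha(z)\Delta(y)\big].
\]
Integrate against $\nu(dy)\nu(dz)$ over $y<x<z$ and divide by the positive number above. We obtain $\nu(I\setminus\{x\})\le\Gamma(G)\int_{I\setminus\{x\}}\alpha\,d\nu$. Since $\alpha(x)=1$ and $\Gamma(G)\geq1$, it follows that $1\le\Gamma(G)\nu(\alpha)=\Gamma(G)v$.
\end{proof}

\subsection{The indifference map}

In \cite{K} the indifference map $\Theta^*(x_0)$ is the set of parameters for which $\tau=0$ is optimal from $x_0$. In the next result, and only there, the running reward may depend on $\theta$; equation (\ref{eq:markov}) remains valid with $R=R(x,\theta)$. Let
\[
N(\theta)=\frac{\sup_\tau\E[e^{-\rho\tau}U(X_\tau,\theta)]}{U(x_0,\theta)},
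\]
so that, for positive $U$, we have $N\geq1$ and $\Theta^*(x_0)=\{N=1\}$.

\begin{proposition}\label{p:forward}
Let $X$ be a diffusion for which $U$ satisfies Assumption \ref{a:G}. Then
\[
N(\theta_2)\le\Gamma(U)\max\{N(\theta_1),N(\theta_3)\}\qquad\text{for }\theta_1<\theta_2<\theta_3 .
\]
In particular, if $U$ is $\TP$ and $\Theta$ is an interval then $\Theta^*(x_0)$ is a (possibly empty) interval.
\end{proposition}

\begin{proof}
Let $\mu\neq0$ be the restriction of some $\mu_\tau$ to a compact interval, and apply Lemma \ref{l:onepoint} to $U$. The function $\lambda U(x,\cdot)/U(x_0,\cdot)$ is monotone and bounded above by $N$. Its value at $\theta_2$ is thus at most $\max\{N(\theta_1),N(\theta_3)\}$, and so
\[
\mu(U(\cdot,\theta_2))\le\Gamma(U)\,U(x_0,\theta_2)\max\{N(\theta_1),N(\theta_3)\}.
\]
Let the compact interval increase to the state space and take the supremum over $\tau$.
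\end{proof}

\begin{example}\label{ex:closed}
Let $F$ be a closed subset of $\Theta=[0,1]$ and let $f\geq0$ be a smooth function with zero set $F$. Let $X$ be Brownian motion started at $0$ and absorbed at $\pm1$, let $\rho=1/2$ and $c\equiv0$, and let
\[
G(x,\theta)=\cosh(x+\theta)\exp(\eps f(\theta)x^2).
\]
Then $(\log G)_{x\theta}=\cosh^{-2}(x+\theta)+2\eps f'(\theta)x>0$ for small $\eps>0$. The process $e^{-t/2}\cosh(X_t+\theta)$ is a bounded martingale up to absorption and decreases afterwards. Hence $V_X(\theta)=e^{\eps f(\theta)}\cosh\theta$, and the absorption time is always optimal. If $\theta\notin F$, an optimal rule must stop at both ends with positive probability. Thus $\Theta^*(0)=F$, and a threshold strategy is optimal exactly when $\theta\in F$.

In particular, the description in \cite[Section 2.1]{K} of the threshold parameters as an interval needs a hypothesis which excludes two-sided rules, such as the reflection used in \cite{HK}.
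\end{example}

\begin{example}\label{ex:tax}{\bf A capital gains tax.}
A stock was bought at price $1$. Gains are taxed at rate $1-\theta$ with full loss offset, and the owner has relative risk aversion $1-1/p$, where $p>1$. So $I=(0,\infty)$, $\Theta=[0,1]$, $c\equiv0$ and
\[
G(x,\theta)=(1-\theta+\theta x)^{1/p}.
\]
This family is normalised and satisfies Assumption \ref{a:G}, and $G^p$ is $\TP$ because it has rank two. For the triples $(1/n,1,n)$ and $(0,\frac12,1)$, formula (\ref{eq:gamma2}) gives
\begin{equation}\label{eq:taxgamma}
\gamma=2^{1-1/p}\,\frac{(n+1)^{1/p}}{n^{1/p}+1}.
\end{equation}
Letting $n\to\infty$ and using Lemma \ref{l:bounds} we find $\Gamma(G)=2^{1-1/p}$.

Now let $Y_t=\exp(\sigma B_t-\sigma^2t/(2p))$, where $B$ is a Brownian motion. Then $Y^{1/p}$ is a martingale, (\ref{eq:model}) holds, and
\[
V_Y(0)=V_Y(1)=1,\qquad V_Y(\theta)\le(1-\theta)^{1/p}+\theta^{1/p}.
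\]
The martingale leaves $(1/n,n)$ at the top with probability $1/(n+1)$. Stopping at the exit time therefore earns, before discounting, at least $\frac n{n+1}[(1-\theta)^{1/p}+\theta^{1/p}]$. The exit time scales as $\sigma^{-2}$, so
\[
V_Y(\tfrac12)\to2^{1-1/p}\qquad\text{as }\sigma\to\infty .
\]
Since $N=V_Y$ here, the constant in Proposition \ref{p:forward} cannot be reduced for this reward.

The generator of $Y$ applied to $G(\cdot,\frac12)$ at $x=1$ equals $\sigma^2(p-1)/(8p^2)$. Hence $V_Y(\frac12)>1$ as soon as $\sigma^2(p-1)>8\rho p^2$. The investor sells at once under no tax and under full tax, but waits when the state shares half of her risk. This is a stopping version of the effect described by Domar and Musgrave \cite{DM}.
\end{example}

\section{Sharp constants for inverse problems}

\subsection{Constructing a threshold diffusion}

Suppose that $G$ is normalised and $c\equiv0$, and fix a model $Y$. Lemma \ref{l:onepoint} provides an atom for each stopping time and each parameter. We need one diffusion whose thresholds are as good as all of these atoms, and whose value never exceeds $V_Y$.

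Let $\mathcal C$ be the set of finite convex combinations of the functions $W_{\mu_\tau}$. Every $W\in\mathcal C$ satisfies $W\le V_Y$ and $W(\theta_-)\le1$, and $G(x_0,\cdot)\in\mathcal C$. For $x\in I$ with $x\geq x_0$ define
\[
q_Y(x)=\sup_{W\in\mathcal C}\ \inf_{\theta\in\Theta}\frac{W(\theta)}{G(x,\theta)}.
\]
Convex combinations are included in order to make $q_Y$ strictly decreasing.

\begin{lemma}\label{l:q}
The function $q_Y$ is positive, continuous and strictly decreasing, with $q_Y(x_0)=1$ and $q_Y(x)G(x,\cdot)\le V_Y$. For every stopping time $\tau$, every $L\in I$ with $L\geq x_0$ and every $\theta$,
\begin{equation}\label{eq:truncated}
\E[e^{-\rho\tau}G(Y_\tau,\theta);\,Y_\tau\le L]\le\Gamma(G)\max_{x_0\le x\le L}q_Y(x)G(x,\theta).
\end{equation}
\end{lemma}

\begin{proof}
The properties of $\mathcal C$ just listed give $0<q_Y\le1$, $q_Y(x_0)=1$ and $q_Y(x)G(x,\cdot)\le V_Y$. Continuity follows from
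\[
|\log q_Y(x)-\log q_Y(x')|\le\max_\theta|\log G(x,\theta)-\log G(x',\theta)|.
\]

We next show that $q_Y(x)<1$ for $x>x_0$. Let $Z_h=\sup_{t\le h}e^{-\rho t}G(Y_t,\theta_+)$. For all $h,K>0$,
\[
W_{\mu_\tau}(\theta_+)\le\E Z_h+\E[Z_\infty;Z_\infty>K]+K\,\Prob(\tau>h),\qquad
\Prob(\tau>h)\le\frac{1-W_{\mu_\tau}(\theta_-)}{1-e^{-\rho h}}.
\]
By right-continuity and (\ref{eq:model}), $\E Z_h\to G(x_0,\theta_+)$ as $h\downarrow0$. So for each $\eps>0$ there is a constant $C$ with
\[
W(\theta_+)\le G(x_0,\theta_+)+\eps+C(1-W(\theta_-))
\]
for every $W=W_{\mu_\tau}$, and hence for every $W\in\mathcal C$. If $q_Y(x)=1$, there are $W_n\in\mathcal C$ with $W_n(\theta_-)\to1$ and $\liminf W_n(\theta_+)\geq G(x,\theta_+)$. It follows that $G(x,\theta_+)\le G(x_0,\theta_+)$, so $x=x_0$.

Now let $x_0<x<x'$ and $v=q_Y(x')\in(0,1)$. We claim that for small $\eps>0$,
\begin{equation}\label{eq:strict}
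(1-\eps)\,vG(x',\theta)+\eps G(x_0,\theta)>vG(x,\theta)\qquad\text{for all }\theta\in\Theta .
\end{equation}
This is clear where $G(x_0,\theta)>vG(x,\theta)$. The remaining parameters form a compact set which does not contain $\theta_-$. On it $G(x',\cdot)/G(x,\cdot)$ is bounded below by a constant greater than $1$, which proves the claim. By compactness, (\ref{eq:strict}) persists when $v$ is replaced by some $v'<v$ on the left and some $v''>v$ on the right. Choose $W\in\mathcal C$ with $W\geq v'G(x',\cdot)$. The element $(1-\eps)W+\eps G(x_0,\cdot)$ of $\mathcal C$ shows that $q_Y(x)\geq v''>q_Y(x')$.

Finally, let $\mu$ be the restriction of $\mu_\tau$ to a compact interval $[l,L]\subseteq I$. If $\mu\neq0$, apply Lemma \ref{l:onepoint} with $\theta_2=\theta$. If the resulting point satisfies $x\geq x_0$, then $\lambda\le q_Y(x)$. If $x<x_0$, then $\lambda\le W_\mu(\theta_-)\le1$, and so $\lambda G(x,\theta)\le q_Y(x_0)G(x_0,\theta)$. In both cases $W_\mu(\theta)$ is at most the right-hand side of (\ref{eq:truncated}). Monotone convergence in $l$ completes the proof.
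\end{proof}

\begin{theorem}\label{t:main}
Let $G$ be normalised and let $c\equiv0$.
\begin{enumerate}
\item[i)] For every model $Y$ there is a threshold diffusion $X$ with $X_0=Y_0$ and
\[
V_X\le V_Y\le\Gamma(G)\,V_X\qquad\text{on }\Theta .
\]
\item[ii)] For every $D<\Gamma(G)$ there is a model $Y$ such that $d(V_X,V_Y)>D$ for all threshold diffusions $X$. It can be taken to be a Brownian motion with constant drift and volatility, absorbed at two points.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Put $\varphi=1/q_Y$ and
\[
X_t=\varphi^{-1}\big(\cosh(\sqrt{2\rho}\,B_t)\big),
\]
where $B$ is a Brownian motion started at $0$. If $\varphi(b-)<\infty$ then, when $\cosh(\sqrt{2\rho}B)$ first reaches this value, we absorb $X$ at $b$ if $b\in I$ and kill it otherwise. By Lemma \ref{l:q}, up to that time $X$ is the image of $|B|$ under an increasing homeomorphism. It is therefore a diffusion reflected at $x_0$.

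As $e^{-\rho t}\cosh(\sqrt{2\rho}B_t)$ is a martingale, $\E[e^{-\rho H_x}]=q_Y(x)$ and $e^{-\rho t}\varphi(X_t)$ is a supermartingale. Let $T(\theta)=\sup_{x\geq x_0}q_Y(x)G(x,\theta)$. Thresholds give $V_X\geq T$, and the inequality $G(x,\theta)\le T(\theta)\varphi(x)$ gives $V_X\le T$. So $X$ is a threshold diffusion with $V_X=T\le V_Y$. Letting $L$ increase to $b$ in (\ref{eq:truncated}), or taking $L=b$ if $b\in I$, yields $V_Y\le\Gamma(G)T$.

ii) We may assume $\Gamma(G)>1$. Choose triples with $\gamma>D$, let $\mu$ and $h_j$ be as in Lemma \ref{l:twopoint}, and fix $\eps>0$. The process $dY=\frac12n\sigma^2dt+\sigma\,dB$, absorbed at $x_1$ and $x_3$, has scale function
\[
s_n(x)=\frac{1-e^{-n(x-x_1)}}{1-e^{-n(x_3-x_1)}}.
\]
Start it at the point where $s_n=\mu(\{x_3\})$, so that its terminal law is $\mu$. For large $n$,
\[
G(x,\theta)\le(1+\eps)\big[(1-s_n(x))G(x_1,\theta)+s_n(x)G(x_3,\theta)\big]\qquad\text{on }[x_1,x_3]\times\Theta .
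\]
Indeed, the bracket is at least $G(x_1,\theta)$, which settles a neighbourhood of $x_1$ independent of $n$. Outside this neighbourhood $(1+\eps)s_n\geq1$ for large $n$, and $G(x,\theta)\le G(x_3,\theta)$.

Fix such an $n$. Since $s_n(Y)$ is a bounded martingale, $V_Y\le(1+\eps)W_\mu$. Increasing $\sigma$ only speeds up time, so for large $\sigma$ stopping at absorption gives $V_Y\geq(1-\eps)W_\mu$.

For a threshold diffusion, $V_X(\theta_j)/W_\mu(\theta_j)=\sup_{x\geq X_0}q(x)h_j(x)$. By Lemma \ref{l:twopoint},
\[
\gamma\,\frac{V_X(\theta_2)}{W_\mu(\theta_2)}\le\max_{j=1,3}\frac{V_X(\theta_j)}{W_\mu(\theta_j)} .
\]
Hence $d(V_X,V_Y)\geq\gamma(1-\eps)/(1+\eps)$, which exceeds $D$ for small $\eps$.
\end{proof}

Combining the theorem with Lemma \ref{l:bounds} we obtain the following.

\begin{corollary}\label{c:TP}
Let $c\equiv0$. For a normalised family $G$ the following are equivalent.
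\begin{enumerate}
\item[i)] $G$ is $\TP$.
\item[ii)] The inverse problem has a solution for the value function of every model.
\item[iii)] The inverse problem has a solution for the value function of every Brownian motion with constant drift and volatility absorbed at two points of $I$.
\end{enumerate}
For an increasing family $G$, Theorem \ref{t:main} i) holds with the constant $\Gamma(\bar G)\le2$.
\end{corollary}

\begin{remark}\label{r:attained}
The diffusion in Theorem \ref{t:main} i) has an optimal threshold for every $\theta$ if $b\in I$. Since $q_YG(\cdot,\theta_+)$ is bounded, it also has one whenever $G(x,\theta)/G(x,\theta_+)\to0$ as $x\uparrow b$.
\end{remark}

\begin{example}\label{ex:tax2}
Let $Y$ be the geometric Brownian motion of Example \ref{ex:tax}, and allow the observer to choose a running reward $c(x)$ as well as a threshold diffusion. Each payoff (\ref{eq:threshold}) is monotone in $\theta$, so $V_X(\frac12)\le\max\{V_X(0),V_X(1)\}$. Since $V_Y(0)=V_Y(1)=1$,
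\[
d(V_X,V_Y)\geq V_Y(\tfrac12).
\]
Thus the inverse problem has no solution when $\sigma^2(p-1)>8\rho p^2$, and the lower bound tends to $2^{1-1/p}$ as $\sigma\to\infty$. The argument is unchanged if thresholds below the starting point are admitted too.
\end{example}

\subsection{Running rewards}

We now give the model and the diffusion the same running reward. The hypotheses below cover, for instance, a dividend proportional to the price together with a sublinear terminal reward. They concern the data $G$ and $c$, rather than the function $U$, which depends on the unknown diffusion.

The diffusion we construct spends most of its time where $c$ is small, and collects the dividends of $Y$ only after passing the thresholds that matter.

\begin{theorem}\label{t:dividends}
Let $I=(0,\infty)$ and let $G$ be increasing. Suppose that $c\geq0$, that $c(0+)=0$ and that $c(x)/G^*(x)\to\infty$ as $x\to\infty$. For every model $Y$ and every $D>1+\Gamma(\bar G)$ there is a threshold diffusion $X$ with $X_0=Y_0$ and $d(V_X,V_Y)<D$. In particular this holds for every $D>3$.
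\end{theorem}

\begin{proof}
Write $\Gamma=\Gamma(\bar G)$ and $R_Y=\E\int_0^\infty e^{-\rho t}c(Y_t)\,dt$, and let $V^0$ be the value function of $Y$ without the running reward. Then
\begin{equation}\label{eq:split}
\max\{R_Y,V^0\}\le V_Y\le R_Y+V^0 .
\end{equation}
Let $q_Y$ be the function of Lemma \ref{l:q} for $\bar G$. Put $g=\min_\Theta G(x_0,\cdot)$ and fix $\eps\in(0,g)$. Taking $W=\bar G(x_0,\cdot)$ in the definition of $q_Y$ shows that $q_Y\geq g/G^*$.

By (\ref{eq:model}) and dominated convergence there is $L>x_0$ with $\E[\sup_te^{-\rho t}G^*(Y_t)1_{\{Y_t>L\}}]\le\eps$. By (\ref{eq:truncated}),
\begin{equation}\label{eq:V0}
V^0(\theta)\le\eps+\Gamma\max_{x_0\le x\le L}q_Y(x)G(x,\theta).
\end{equation}
By the growth and continuity of $c$ we can choose $z_2>z_1>L$ with
\begin{equation}\label{eq:z}
\eps\min_{[z_1,z_2]}c>\rho R_Y\,G^*(z_2).
\end{equation}

{\it The eigenfunction.} Let $q=q_Y$ on $[x_0,L]$ and $q(x)=\eps e^{-(x-z_2)^+}/G^*(x)$ for $x\geq z_1$. Since $q(z_1)<q_Y(z_1)$, we can interpolate on $[L,z_1]$ so that $q$ is continuous and strictly decreasing, with $q\le q_Y$. Define
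\[
\varphi(x)=\frac1{q(x)}\quad(x\geq x_0),\qquad \varphi(x)=\max_{\theta\in\Theta}\frac{G(x,\theta)}{G(x_0,\theta)}\quad(x\le x_0).
\]
Then $\varphi$ is continuous, strictly increasing and unbounded.

{\it Speed and scale.} Choose $l<x_0$ with $c\le\rho\eps$ on $(0,l]$. Let $\pi$ be a finite atomless measure of full support on $(0,\infty)$ which on $(0,l]$ is a multiple of $d\varphi$ with total mass $1$, and which satisfies $\int_l^\infty c\,d\pi\le\rho\eps$. For $\kappa\geq0$, let $P$ be the distribution function of $\pi+\kappa\,\mathrm{Leb}|_{[z_1,z_2]}$ and set
\[
ds=\frac{d\varphi}{P},\qquad dm=\frac{dP}{2\rho\varphi}.
\]
Near $0$ the function $P$ is proportional to $\varphi-\varphi(0+)$, and near infinity it is bounded. So $s$ maps $(0,\infty)$ onto $\R$, and the diffusion $X$ with these characteristics is recurrent, with inaccessible end-points. Also $\frac12\frac d{dm}\frac d{ds}\varphi=\rho\varphi$ and $\varphi$ is bounded near $0$, so $\varphi$ is its increasing eigenfunction.

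For $x>x_0$, the $\rho$-Green function of $X$ started at $x_0$ and killed at $H_x$ is $y\mapsto2\varphi(y)\int_{x_0\vee y}^x\varphi^{-2}ds$ with respect to $m$. Fubini's theorem gives
\[
w(x)=\frac1\rho\int_{x_0}^x\bar c\;d(-q),\qquad \bar c(z)=\frac1{P(z)}\int_0^zc\,dP,
\]
and $R(x_0)=w(\infty)$.

{\it The choice of $\kappa$.} Let $z\geq x_0$. If $z\le z_1$ or $\kappa=0$ then $\bar c(z)\le2\rho\eps$. Hence $w\le2\eps$ on $[x_0,z_1]$, and $R(x_0)\le2\eps$ when $\kappa=0$. In all cases $\bar c(z)\le2\rho\eps+\max_{[z_1,z_2]}c$, so $R(x_0)$ is finite and continuous in $\kappa$. As $\kappa\to\infty$, $\bar c(z)$ tends to the average of $c$ over $[z_1,z_2]$ for each $z\geq z_2$. By (\ref{eq:z}), therefore, $R(x_0)>R_Y$ for large $\kappa$. We fix $\kappa$ so that
\[
R_Y\le R(x_0)\le R_Y+2\eps .
\]

{\it Verification.} For $y\le x_0$ we have $G(y,\theta)\le\varphi(y)G(x_0,\theta)$ and, as $c\geq0$, $R(y)\geq\varphi(y)R(x_0)$. Hence $U(y,\theta)/\varphi(y)\le U(x_0,\theta)$. For $x\geq x_0$,
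\[
\frac{U(x,\theta)}{\varphi(x)}=w(x)+q(x)G(x,\theta)-R(x_0),
\]
which tends to $0$ as $x\to\infty$. So $S=\sup_{x\geq x_0}U(x,\theta)/\varphi(x)$ is non-negative and $U(\cdot,\theta)\le S\varphi$ everywhere. By (\ref{eq:markov}) and the supermartingale property, $V_X(\theta)=R(x_0)+S$. Thus $X$ is a threshold diffusion.

A threshold in $[x_0,z_1]$ earns at most $2\eps+V^0$, and a threshold above $z_1$ earns at most $R_Y+3\eps$. By (\ref{eq:split}), $V_X\le V_Y+3\eps$. In the other direction $R_Y\le V_X$, and $V^0\le\eps+\Gamma V_X$ by (\ref{eq:V0}). So $V_Y\le(1+\Gamma)V_X+\eps$. Both value functions are at least $g$, whence
\[
d(V_X,V_Y)\le(1+3\eps/g)(1+\Gamma+\eps/g).
\]
This is less than $D$ for small $\eps$.
\end{proof}

\subsection{Lower bounds for arbitrary diffusions}

One might hope to improve the constants by admitting diffusions whose optimal rules are two-sided. The next theorem rules this out, without a running reward ($r=0$) and with one ($r=1$). In the model below the investor learns which of several scenarios she is in, and either sells or holds for dividends accordingly. A diffusion can deliver the gain of only one scenario at a time.

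\begin{theorem}\label{t:lower}
Let $p\geq1$, $r\in\{0,1\}$ and $D<r+2^{1-1/p}$. There exist an increasing family $G$ on $(0,\infty)\times[1,3]$, a running reward $c(x)=r\delta x$ with $\delta>0$, and a model $Y$ with continuous paths, such that $\bar G^p$ is $\TP$, $G^*(x)=o(x)$ at infinity, and
\[
d(V_X,V_Y)>D\qquad\text{for every diffusion $X$ with }X_0=Y_0 .
\]
Since $p$ is arbitrary, the universal constants $2$ and $3$ cannot be lowered.
\end{theorem}

\begin{proof}
{\it The rewards.} For $x>0$ and $\theta\in[0,3]$ let
\[
G_0(x,\theta)=\Big(\sum_{k=0}^3(1-|\theta-k|)^+\,x^{k/4}\Big)^{1/p}.
\]
For $\theta\in[k,k+1]$ this is $x^{k/(4p)}$ times the reward of Example \ref{ex:tax} evaluated at $(x^{1/4},\theta-k)$. So $G_0$ satisfies Assumption \ref{a:G}, and $G_0(\cdot,0)\equiv1$. The power kernel $x^{k/4}$ and the linear B-spline kernel $(1-|\theta-k|)^+$ have non-negative minors of all orders, see \cite{Ka}. By the Cauchy--Binet formula $G_0^p$ is $\TP$.

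Let $(\theta_1,\dots,\theta_5)=(1,\frac32,2,\frac52,3)$. By (\ref{eq:taxgamma}), which also holds for $p=1$, we can choose $x_1<x_2<x_3$ so that $r+\gamma>D$ for the parameters $\theta_1,\theta_2,\theta_3$. Let $\mu$ be the measure of Lemma \ref{l:twopoint} for $G_0$. For $1\le j\le5$ let $h_j$ be the multiple of $G_0(\cdot,\theta_j)$ with $\mu(h_j)=1$. Then $\gamma h_2\le\max\{h_1,h_3\}$.

Fix $\eps\in(0,1)$. Restrict $G_0$ to $\theta\in[1,3]$ and multiply it by a positive continuous function of $\theta$, chosen so that the resulting family $G$ has
\[
G(\cdot,\theta_2)=\gamma h_2,\qquad G(\cdot,\theta_4)=\eps h_4,\qquad G(\cdot,\theta_j)=h_j/\eps\quad(j=1,3,5).
\]
The multiplication does not affect the signs of minors, so $G$ has the stated properties. Since $h_2/h_5\to0$ at infinity, there is $L\geq x_3$ with $\gamma h_2\le\eps h_5$ on $[L,\infty)$. Since $h_2(0+)=0$, there is $x_0<x_1$ with $G(x_0,\theta_2)\le\eps$. Put $\delta=\rho\eps/L$.

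{\it The model.} For large $n$, let $\xi$ equal $n$ with probability $r\rho/(\delta n)$ and otherwise be drawn from $\mu$. Let $Y_t=x_0+(\xi-x_0)\min\{nt,1\}$, with its natural filtration. Since $Y\le\xi$ and $G^*(n)=o(n)$,
\[
V_Y(\theta)\le\frac{r\delta}{\rho}\,\E\xi+\E G(\xi,\theta)\le r+\eps+W_\mu(\theta)+o(1)\qquad(n\to\infty).
\]
The rule which never stops if $\xi=n$, and stops at time $1/n$ otherwise, earns at least $r+W_\mu(\theta)-o(1)$. So we can fix $n$ such that
\[
V_Y(\theta_2)\geq r+\gamma-\eps,\qquad V_Y(\theta_4)\le1+3\eps,\qquad \eps V_Y(\theta_j)\le1+3\eps\quad(j=1,3,5).
\]

{\it The bound.} Let $X$ be a diffusion started at $x_0$. We may suppose that $A=\max\{1,\sup V_X/V_Y\}$ is finite. Put $A'=(1+3\eps)A$. Because $c\geq0$, for every state $x\geq x_0$ we have
\[
w(x)\le R(x_0)\le V_X(\theta_4)\le A',\qquad q(x)h_j(x)\le\eps V_X(\theta_j)\le A'\quad(j=1,3,5).
\]
If $x\le L$ then $w(x)\le\delta L/\rho=\eps$ and $q(x)\gamma h_2(x)\le A'$. If $x\geq L$ then $w(x)\le A'$ and $q(x)\gamma h_2(x)\le\eps A'$. In both cases $J_X(H_x,\theta_2)\le(1+\eps)A'$.

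Let $S=(1+\eps)A'-R(x_0)\geq0$. By (\ref{eq:markov}), $U(x,\theta_2)\le S\varphi(x)$ for $x\geq x_0$. For $x\le x_0$ we have $U(x,\theta_2)\le G(x_0,\theta_2)\le\eps$. Thus $U(\cdot,\theta_2)\le\eps+S\varphi$ on the whole state space, and the supermartingale property gives
\[
V_X(\theta_2)\le R(x_0)+\eps+S\le(1+2\eps)A'.
\]
Consequently
\[
d(V_X,V_Y)\geq A\,\frac{V_Y(\theta_2)}{V_X(\theta_2)}\geq\frac{r+\gamma-\eps}{(1+2\eps)(1+3\eps)},
\]
which exceeds $D$ for small $\eps$.
\end{proof}

We end with two settings in which threshold diffusions achieve no finite constant.

\begin{example}{\bf A running cost.}
In the preceding proof take $p>1$ and triples with $\gamma>1$. Use the three rewards $h_1,\gamma h_2,h_3$ on $\Theta=\{\theta_1,\theta_2,\theta_3\}$. By Lemma \ref{l:twopoint} and (\ref{eq:threshold}), every threshold diffusion has $V_X(\theta_2)\le\max\{V_X(\theta_1),V_X(\theta_3)\}$, whatever $c$ may be.

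Choose $t>0$ with $e^{-\rho t}\gamma>1$ and let $c\equiv-\rho/(1-e^{-\rho t})$, so that waiting until time $t$ costs $1$. Let $Y$ stay at $x_0<x_1$ until time $t$, then jump to a point with law $\mu$ and remain there. In the natural filtration $V_Y(\theta_j)=h_j(x_0)$ for $j=1,3$, while $V_Y(\theta_2)\geq e^{-\rho t}\gamma-1$. Hence
\[
d(V_X,V_Y)\geq\frac{e^{-\rho t}\gamma-1}{\max\{h_1(x_0),h_3(x_0)\}},
\]
which tends to infinity as $x_0\downarrow0$.
\end{example}

\begin{example}{\bf Two parameters.}
Let $I=[0,1]$, $c\equiv0$ and $G(x;\theta,\zeta)=\exp(\theta x+\zeta x^2)$ for $(\theta,\zeta)\in[0,2n]\times[0,n]$. This reward is totally positive in each parameter separately. Since $G(x;0,n)=\max_{z\in I}e^{-nz^2}G(x;2nz,0)$, every threshold diffusion satisfies
\[
V_X(0,n)=\sup_{z\in I}e^{-nz^2}V_X(2nz,0).
\]
Let $Y$ jump at time $1$ from $0$ to a point with density $C_ne^{-ny^2}$ on $I$, and remain there. Then $V_Y(0,n)\geq e^{-\rho}C_n$, whereas
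\[
e^{-nz^2}V_Y(2nz,0)\le C_n\int_0^1e^{-n(y-z)^2}dy\le C_n\sqrt{\pi/n}.
\]
So $d(V_X,V_Y)\geq e^{-\rho}\sqrt{n/\pi}$, which is unbounded in $n$.
\end{example}

\section{Concluding remarks}

We have measured how far the threshold theory of inverse stopping extends beyond the models for which it was designed. For a normalised family without a running reward the answer depends only on the $3\times3$ minors of the reward. If they are non-negative, a value function can never reveal that the investor's model has jumps, memory or a two-sided stopping rule. If one of them is negative, a Brownian motion with drift already produces values which no threshold diffusion explains. In that case $\log$-supermodularity still limits the error to a factor of $2$. For the running rewards of Theorem \ref{t:dividends} the corresponding factor is $3$.

Three restrictions remain. We have assumed the terminal reward to be strictly positive, so puts and calls are not covered as they stand. The diffusions we construct use the freedom in the scale function allowed in \cite{K} and need not be martingales, although the lower bounds apply to martingale diffusions in particular. Finally, we have not determined the best constant for other classes of non-negative running rewards, such as bounded ones.

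\end{document}
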